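# How Much Do Return Probabilities Forget? A Sharp Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Return probabilities of random walks are widely used as node features for comparing graphs. When the nonzero eigenvalues of the walk are simple, these features fix the corresponding eigenvectors up to the sign of each entry. This leaves as many as $n^2$ bits undetermined. We prove that, over all such weighted graphs on $n$ nodes, the worst-case number of bits actually lost is $\Theta(n^2/\log n)$. The upper bound comes from counting the real matrices with prescribed Gram matrix and prescribed absolute values of entries. Our count is uniform over all absolute values, however many orders of magnitude they span. We also construct $2^{\Omega(n^2/\log n)}$ non-isomorphic unweighted graphs with identical return probabilities, which remain indistinguishable after Weisfeiler–Lehman refinement.

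## 1 Introduction

A node of a graph can be described by the probabilities that a random walk started there is back after $1,2,\dots$ steps. Zhang, Wang, Xiang, Huang and Nehorai [21] called this vector the return probability feature (RPF) and built the graph kernel RetGK from it. The same vector is now a standard structural encoding for graph neural networks [10].

The case for the RPF rests on Theorem 1 of [21]. If the nonzero eigenvalues of the walk have distinct magnitudes, then the RPF determines them, together with the absolute values of the entries of their eigenvectors. This suggests that little of the graph is lost. However, there may be $n^2$ missing signs, which is more than the number of bits in an adjacency matrix. How many of them are really lost?

Three difficulties arise. (i) The question concerns every graph, so no randomness or genericity is available. (ii) The basic constraint on the signs is orthogonality. When all absolute values are equal, we are counting Hadamard matrices. (iii) In general the absolute values are arbitrary reals. An eigenvector can have $n$ different orders of magnitude, different eigenvectors can rank the nodes differently, and the sign of a tiny entry counts as much as any other. Rounding to a finite alphabet would discard such signs.

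We show that the answer is $\Theta(n^2/\log n)$ bits in the worst case. Thus the RPF always pins down all but a vanishing fraction of the $n^2$ bits, and we determine that fraction up to a constant factor. We also show that unweighted graphs can lose $\Omega(n^2/\log n)$ bits.

**Related work.** The continuous analogue of the RPF is the heat kernel signature [19]. The adjacency analogue is the system of eigenvalues and angles of a graph [1, 6]. Liu et al. [14] study what two individual nodes with equal return probabilities have in common.

For our counting problem, Odlyzko's subspace lemma [16] gives the bound $2^{n(n+1)/2}$. For Hadamard matrices, Ferber, Jain and Zhao [12] obtained $2^{(1-c)n^2/2}$ and asked for $2^{o(n^2)}$. Our Theorem 3 covers that case, but its purpose is uniformity over arbitrary absolute values. In the other direction, partial Hadamard matrices have been enumerated up to about $n^{1/3}$ rows [7, 8], a range that yields at most $2^{O(n^{4/3})}$ examples.

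Anti-concentration of inner products was studied by Chakrabarti and Regev [5] and by Rao and Yehudayoff [17], for two sources whose entropies sum to more than $n$ bits. We need entropy rates that tend to zero.

Several of our steps adapt known ideas. Proposition 1 is in the spirit of Eldan's measure decompositions [11]. Proposition 2 uses Lindeberg replacement after Gaussian smoothing, as in Zhai's central limit theorem [20]. Proposition 3 uses the Cauchy–Schwarz inequality for box norms, an observation on three permutations from [2], and the cubic trace bound for almost orthogonal vectors (see [13, 18]). The constructions use partial colorings [3] and 2-lifts [4].

**Organization.** Section 2 fixes notation. Section 3 states the results on graphs. Section 4 states the counting theorem and its ingredients. All proofs are in the supplementary material.

## 2 Background

### 2.1 Graph concepts

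A graph $G$ on $n$ nodes is given by a symmetric nonnegative matrix $A_G$ with no zero row. Weighted graphs may have loops, while unweighted graphs are simple. Let $D_G$ be the diagonal matrix of row sums. The transition matrix $P_G=D_G^{-1}A_G$ is similar to the symmetric matrix $B_G=D_G^{-1/2}A_GD_G^{-1/2}$. If $(\lambda_k,u_k)$ are orthonormal eigenpairs of $B_G$, then

$$P_G^s(i,i)=B_G^s(i,i)=\sum_k\lambda_k^s\,u_k(i)^2. \tag{1}$$

We write $\mathrm{RPF}^S_G$ for the multiset of the $n$ vectors $(P_G^s(i,i))_{1\le s\le S}$.

### 2.2 Notation and standard inequalities

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor. Besides textbook inequalities, we use the following.

- **(F1) Esseen's inequality.** For a real random variable $V$ and $T>0$, we have $\Pr(|V|\le 1/T)\le \frac CT\int_0^T|\mathbb E e^{i\theta V}|\,d\theta$.
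- **(F2) Concentration on the cube.** Two subsets of $\{\pm1\}^n$, each of density at least $e^{-u}$, are within Hamming distance $\sqrt{2un}$.
- **(F3) Motzkin–Straus [15].** Suppose a graph has no independent set of size $q$, and let $w_i\ge0$ be weights on its nodes. The sum of $w_iw_j$ over ordered pairs of equal or adjacent nodes is at least $(\sum_iw_i)^2/q$.

## 3 The Worst-Case Informativeness of RPF

Let $\mathcal N(G)$ be the number of $n$-node graphs $H$ with $\mathrm{RPF}^n_H=\mathrm{RPF}^n_G$. We count up to isomorphism and up to a common rescaling of all weights, which does not change the walk.

**Weighted graphs.** Our main result is the following.

**Theorem 1.** *For all sufficiently large $n$:*

1. *Every $n$-node graph $G$ for which the nonzero eigenvalues of $P_G$ are simple satisfies $\mathcal N(G)\le 2^{Cn^2/\log n}$.*
2. *Some such graph satisfies $\mathcal N(G)\ge 2^{cn^2/\log n}$. Its nonzero eigenvalues can be taken to have distinct magnitudes.*

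The hypothesis cannot be dropped, since one double eigenvalue can make $\mathcal N(G)$ infinite. Let $\varphi_1,\dots,\varphi_n$ be the angles of the vertices of two regular polygons inscribed in a circle. Put $A_G(i,j)=1+\frac12\cos(\varphi_i-\varphi_j)$. Then $P_G^s(i,i)=(1+2\cdot4^{-s})/n$, whatever the relative rotation of the polygons.

**Unweighted graphs.** Part 1 applies in particular to unweighted graphs. If repeated eigenvalues are allowed, the lower bound holds for them too.

**Theorem 2.** *For all sufficiently large $n$, there are $2^{cn^2/\log n}$ non-isomorphic connected unweighted graphs on $n$ nodes with the same $\mathrm{RPF}^S$ for every $S$. One-dimensional Weisfeiler–Lehman refinement does not separate them, even when the RPF is used as the initial node label.*

## 4 Matrices with Prescribed Absolute Values

The upper bound follows from a theorem that does not mention graphs.

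**Theorem 3.** *Let $m\le n$ with $n\ge2$. Let $a_{ik}\ge0$ and $t_{ij}$ be arbitrary reals. There are at most $2^{Cn^2/\log n}$ tuples $x_1,\dots,x_m\in\mathbb R^n$ such that $|x_i(k)|=a_{ik}$ for all $i,k$ and $\langle x_i,x_j\rangle=t_{ij}$ for all $i\neq j$.*

By the eigenvector–eigenvalue identity [9], the same bound holds for the number of real symmetric matrices with a given simple spectrum and given spectra of all principal submatrices of order $n-1$.

### 4.1 One scale

Call a finitely supported, mean-zero random vector $\xi$ with covariance $\Sigma$ **$\kappa$-regular** if

$$\mathbb E e^{\langle w,\xi\rangle}\le e^{\kappa|w|^2/2}\quad\text{for all } w, \tag{2}$$

$$\mathbb E e^{\langle M,\,\xi\xi^T-\Sigma\rangle}\le e^{2\kappa^2\|M\|_F^2}\quad\text{for all symmetric } M \text{ with } \|M\|\le \tfrac1{4\kappa}. \tag{3}$$

Condition (2) implies $\|\Sigma\|\le\kappa$. Regularity is preserved by linear contractions and by increasing $\kappa$. We call a law regular if its centered version is. Every law on the cube splits cheaply into regular ones.

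**Proposition 1.** *Let $\kappa\ge1$. Every law $\mu$ on $\{\pm1\}^N$ is a finite mixture $\sum_j\pi_j\nu_j$ of $\kappa$-regular laws such that $\nu_j\le e^{\iota_j}\mu$, where $\iota_j\ge0$ and $\sum_j\pi_j\iota_j\le3N/\kappa$.*

Regular vectors with overlapping covariances have an anti-concentrated inner product.

**Proposition 2.** *Let $\xi,\xi'\in\mathbb R^N$ be $N^{0.001}$-regular, with $|\xi|,|\xi'|\le2\sqrt N$ and with covariances satisfying $\operatorname{tr}(\Sigma\Sigma')\ge N^{0.999}$. Let $f,f'$ be real random variables such that $(\xi,f)$ is independent of $(\xi',f')$. Then*

$$\Pr\big(|\langle\xi,\xi'\rangle+f+f'|\le1\big)\le CN^{-1/20}.$$

### 4.2 Many scales

Fix

$$R=10^6,\qquad \kappa=n^{2/R},\qquad \varepsilon=\kappa^{-1/2}. \tag{4}$$

A **model** is a law $\mu$ with full support on a set $\Omega=\{x\in\mathbb R^n:|x(k)|=a_k\text{ for all }k\}$. The **surprisal** of $x$ is $-\log\mu(x)$. The next statement says that among enough vectors of large surprisal, some vector or some pair is predictable.

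**Proposition 3.** *Let $n$ be large. One can assign a set $\mathcal B(\mu)\subset\Omega$ to every model, and a set $\mathcal G(\mu,\mu',t)\subset\Omega\times\Omega'$ to every two models and real $t$, symmetrically in the two models, with the following properties.*

1. *$\mu(\mathcal B)\le\varepsilon$ and $(\mu\otimes\mu')(\mathcal G)\le\varepsilon^2$.*
2. *Let $\kappa^{-1/10}\le\delta\le1$ and $q=\lceil(33R/\delta)^{3/2}\rceil$. Suppose $x_1,\dots,x_q$ have surprisal at least $\delta n$ in models $\mu_1,\dots,\mu_q$. Then either $x_i\in\mathcal B(\mu_i)$ for some $i$, or $(x_i,x_j)\in\mathcal G(\mu_i,\mu_j,\langle x_i,x_j\rangle)$ for some $i\ne j$.*

To prove this, we cut each vector into blocks by magnitude. Where blocks of two vectors share many coordinates, Proposition 2 applies. Where they share few, overlapping covariances force a jump in a bounded monotone quantity. Jumps need not accumulate when two vectors rank the coordinates in opposite orders, but three vectors cannot be pairwise opposite. Passing to triples produces the exponent $3/2$, and any exponent below $2$ suffices for Theorem 3.

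## 5 Conclusion

For weighted graphs with simple nonzero eigenvalues, return probabilities lose $\Theta(n^2/\log n)$ bits in the worst case. The result is information-theoretic: its constants are large, and it gives no efficient reconstruction. For unweighted graphs, our upper bound needs the spectral hypothesis, while our examples violate it. It remains open whether every unweighted graph shares its RPF with at most $2^{O(n^2/\log n)}$ unweighted graphs.

---

# Supplementary Material

## 1 Proofs

The proofs follow the order of the statements. Theorem 1 uses Theorem 3, which uses Proposition 3, which uses Propositions 1 and 2.

### 1.1 Proving Theorem 1

Both of our lower bounds rest on the following lemma.

**Lemma 1.** *Let $n$ be large and $t=\lfloor10^{-4}n/\log(2n+1)\rfloor$. There are at least $2^{0.8tn}$ matrices $W\in\{0,\pm1\}^{t\times n}$, all with the same support, whose rows are nonzero, pairwise orthogonal, and orthogonal to the all-ones vector.*

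*Proof.* Choose the rows one at a time. Classify $x\in\{\pm1\}^n$ by its inner products with the all-ones vector and with the rows already chosen. Some class $\mathcal S$ has density at least $(2n+1)^{-t}\ge e^{-10^{-4}n}$.

By (F2) with $u=2\cdot10^{-4}n$, at least half of the points $x\in\mathcal S$ lie within distance $n/50$ of $-x'$ for some $x'\in\mathcal S$. The vector $(x-x')/2$ is then a valid next row, and it equals $x$ except for at most $n/50$ zeros. Each such row arises from at most $2^{n/50}$ points $x$. Hence there are at least $2^{0.97n}$ choices for each row.

Each row has at most $2^{0.15n}$ possible zero sets, so some support is shared by $2^{0.8tn}$ of the matrices. ∎

**Upper bound.** Let $\mathrm{RPF}^n_H=\mathrm{RPF}^n_G$, and relabel $H$ so that the features agree node by node. The first $n$ power sums of the eigenvalues agree, so the spectra agree. Let $\lambda_1,\dots,\lambda_m$ be the nonzero eigenvalues. They are distinct, so the matrix $(\lambda_k^s)_{s,k\le m}$ is invertible. By (1), the corresponding unit eigenvectors of $B_H$ have the same entrywise absolute values as those of $B_G$.

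These eigenvectors are pairwise orthogonal. Theorem 3 leaves at most $2^{Cn^2/\log n}$ possibilities for them, and they determine $B_H$. The eigenvalue $1$ is simple with eigenvector $D_H^{1/2}\mathbf 1$, so $B_H$ determines $D_H$ and $A_H$ up to a common factor.

**Lower bound.** Fix distinct $\lambda_1,\dots,\lambda_t\in(0,n^{-2})$. For $W$ from Lemma 1, let $u_1,\dots,u_t$ be its normalized rows and put

$$A=\tfrac1n\mathbf 1\mathbf 1^T+\sum_{k\le t}\lambda_ku_ku_k^T.$$

This matrix is symmetric, entrywise positive and stochastic. Its nonzero eigenvalues are $1,\lambda_1,\dots,\lambda_t$. By (1), its return probabilities depend only on the support of $W$. It determines $W$ up to the signs of the rows, and all these graphs have the same total weight. We obtain at least $2^{0.8tn}/(2^t\,n!)\ge2^{cn^2/\log n}$ inequivalent graphs. ∎

### 1.2 Proving Theorem 2

Apply Lemma 1 with $w=\lfloor n/4\rfloor$ columns. Build a graph from each $W$ as follows.

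- Create nodes $r^+,r^-$ for each row $r$, and nodes $k^+,k^-$ for each column $k$. Call the remaining $n-2t-2w\ge t+1$ nodes $z_1,z_2,\dots$.
- Join $r^a$ to $k^b$ when $W_{rk}=ab$.
- If column $k$ has $e_k$ nonzero entries, join both $k^\pm$ to $z_1,\dots,z_{t+1-e_k}$.
- Join $z_1$ to every other $z_j$.

The graph is connected, and each $k^\pm$ has degree $t+1$. Exchanging all superscripts is an automorphism, so $B_G$ splits into an even and an odd part. The even part depends only on the support of $W$. The odd part is

$$\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad M=(t+1)^{-1/2}(WW^T)^{-1/2}W,$$

because $WW^T$ is the diagonal matrix of the degrees of the row nodes.

We have $MM^T=I/(t+1)$ and $(M^TM)^s=(t+1)^{1-s}M^TM$. The diagonal of $M^TM$ depends only on the support of $W$. The same is therefore true of the diagonal of every power of the odd part.

A return probability at $r^\pm$ or $k^\pm$ is the average of an even and an odd diagonal entry. At $z_j$ it is an even diagonal entry. So all our graphs have the same return probabilities, node by node. They fall into at least $2^{0.8tw}/n!$ isomorphism classes.

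Finally, the pairs $\{r^\pm\}$, the pairs $\{k^\pm\}$ and the singletons $\{z_j\}$ form an equitable partition. Its parameters depend only on the support of $W$, and the RPF is constant on its parts. Refinement therefore assigns the same colors in all the graphs. ∎

### 1.3 Proving Theorem 3

We may assume that $n$ is large, since there are never more than $2^{n^2}$ tuples. We describe a random procedure that outputs each solution with probability at least $e^{-Cn^2/\log n}$. This implies the theorem.

**The procedure.** Initially every row $i$ is *open* and carries the uniform model $\mu_i$ on its set $\Omega_i$. For the current models, write $\mathcal G_{ij}=\mathcal G(\mu_i,\mu_j,t_{ij})$ and

$$\mathcal B_{ij}=\big\{x\in\Omega_i:\ \mu_j\{y:(x,y)\in\mathcal G_{ij}\}>\varepsilon\big\}.$$

Markov's inequality gives $\mu_i(\mathcal B_{ij})\le\varepsilon$.

In each step, pick an open row $j$ uniformly, draw $x_j$ from $\mu_j$, and close $j$. For every remaining open row $i$, let $\mathcal F_i=\mathcal B(\mu_i)\cup\mathcal B_{ij}$. If $x_j\notin\mathcal B_{ji}$, add the set $\{x:(x,x_j)\in\mathcal G_{ij}\}$ to $\mathcal F_i$. In either case $\mu_i(\mathcal F_i)\le3\varepsilon$. Multiply $\mu_i$ by $\varepsilon^{-1/2}$ on $\mathcal F_i$ and renormalize.

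The multiplication lowers the surprisal of each point of $\mathcal F_i$ by $(\log n)/(2R)$. The renormalization raises every surprisal by at most $3\sqrt\varepsilon$.

**A good order.** Fix a solution $(x_i)$, and let $h_i=-\log\mu_i(x_i)$ for the current models. The probability of closing the rows in a given order and drawing this solution is $\exp(-\sum_jh_j)/m!$, where $h_j$ is evaluated when $j$ is closed. It suffices to find one order with $\sum_jh_j\le Cn^2/\log n$.

Put

$$w_i=e^{h_i/\log n},\qquad w=\sum_{i\text{ open}}w_i,\qquad \bar h=\log n\cdot\log w.$$

Then $\bar h\ge h_i$ for every open row, and initially $\bar h\le n$. Suppose that $\delta=\bar h/(2n)\ge\kappa^{-1/10}$, and let $q$ be as in Proposition 3. The open rows with $h_i<\delta n$ have total weight at most $n\sqrt w\le w/2$.

Among the other open rows, write $j\to i$ if $i=j$, or if closing $j$ with value $x_j$ would put $x_i$ in $\mathcal F_i$. If $x_i\in\mathcal B(\mu_i)$, then $j\to i$ for every $j$. If $(x_i,x_j)\in\mathcal G_{ij}$, then $j\to i$ unless $x_j\in\mathcal B_{ji}$, in which case $i\to j$. By Proposition 3, the underlying undirected graph has no independent set of size $q$. By (F3), some $j$ satisfies

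$$\sum_{i:\,j\to i}w_i\ge \frac w{4q}.$$

Close this row next. The total weight is multiplied by at most

$$e^{3\sqrt\varepsilon}\Big(1-\frac{1-e^{-1/(2R)}}{4q}\Big)\le e^{-c/q},$$

since $\sqrt\varepsilon=\kappa^{-1/4}$ and $q\le C\kappa^{0.15}$. If an open row remains, the new value $\bar h'\ge0$ satisfies $\bar h-\bar h'\ge c(\bar h/n)^{3/2}\log n$. Consequently

$$h_j\le\bar h\le\frac{Cn^{3/2}}{\log n}\Big(\sqrt{\bar h}-\sqrt{\bar h'}\Big).$$

These costs telescope to at most $Cn^2/\log n$. If the last row is closed in this phase, it costs at most $n$.

Once $\bar h<2n\kappa^{-1/10}$, close the remaining rows in any order. Each costs at most $2n\kappa^{-1/10}+3n\sqrt\varepsilon$, for a total of $o(n^2/\log n)$. ∎

### 1.4 Proving Proposition 1

If $N\le\kappa/2$, Hoeffding's lemma shows that $\mu$ itself is $\kappa$-regular. So assume $N>\kappa/2$.

**One regular piece.** Maximize

$$\log\mathbb E_{s\sim\mu}\exp\big(-(s-b)^T(\kappa^{-1}I-M_0)(s-b)\big)-2\kappa^2\|M_0\|_F^2$$

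over $b\in\mathbb R^N$ and symmetric $M_0$ with $\|M_0\|\le1/(2\kappa)$. Since $Q=\kappa^{-1}I-M_0\succeq I/(2\kappa)$, the maximum is attained. It is at least $-N/\kappa$, the value at $(0,0)$.

At a maximizer, put $\xi=s-b$ and let $\nu\propto e^{-\xi^TQ\xi}\mu$. The normalizing constant is at least $e^{-N/\kappa}$, so $\nu\le e^{N/\kappa}\mu$.

Comparing $b$ with $b+v$ gives $\mathbb E_\nu e^{2v^TQ\xi}\le e^{v^TQv}$. With $w=2Qv$, this yields (2). In particular, $\mathbb E_\nu\xi=0$ and $\|\Sigma\|\le\kappa$.

Comparing $M_0$ with an admissible $M_0+M$ gives

$$\mathbb E_\nu e^{\xi^TM\xi}\le\exp\big(4\kappa^2\langle M_0,M\rangle+2\kappa^2\|M\|_F^2\big). \tag{5}$$

The matrix $M_*=\Sigma/(4\kappa^2)$ has norm at most $1/(4\kappa)$. Take $M=u(M_*-M_0)$ in (5) and let $u\downarrow0$. The first-order terms give $\|M_*-M_0\|_F^2\le0$, so $M_0=M_*$. Every $M$ with $\|M\|\le1/(4\kappa)$ is therefore admissible, and (5) becomes (3).

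**The mixture.** Subtract from $\mu$ the largest multiple of $\nu$ that leaves it nonnegative, and repeat with the normalized remainder. Each round removes a support point, so the process ends.

If mass $m_j$ remains before round $j$, we may take $\iota_j=N/\kappa+\log(1/m_j)$. Since $\pi_j=m_j-m_{j+1}$,

$$\sum_j\pi_j\iota_j\le \frac N\kappa+\int_0^1\log\frac1u\,du\le\frac{3N}\kappa.\qquad∎$$

### 1.5 Proving Proposition 2

In this subsection only, put $\kappa=N^{0.001}$, $\omega=\kappa^{-7}$ and $\sigma=\omega/10$. We may assume that $N$ is large. By (F1) with $T=N^{-0.4}$, it suffices to prove that

$$\rho:=\big|\mathbb E e^{i\theta(\langle\xi,\xi'\rangle+f+f')}\big|\le 1/N\qquad\text{for }N^{-0.45}\le\theta\le N^{-0.4}.$$

**Step 1: pass to a sum.** Let $r=\lceil\theta^{-2}\rceil$ and $Z=\theta(\xi_1+\dots+\xi_r)$, where the $\xi_a$ are independent copies of $\xi$. Put $\psi(y)=\mathbb E e^{i\theta(f+\langle\xi,y\rangle)}$. Write $|\psi|^r=\chi\psi^r$ with $|\chi|=1$, and define $\Phi(z)=\mathbb E\,\chi(\xi')e^{i\langle z,\xi'\rangle}$. Expanding the $r$-th power gives

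$$\rho^r\le\mathbb E|\psi(\xi')|^r\le\mathbb E|\Phi(Z)|\le e^{-\omega N}+\Pr(Z\in\mathcal S), \tag{6}$$

where $\mathcal S=\{z:|\Phi(z)|\ge e^{-\omega N}\}$.

**Step 2: a Gaussian is far from $\mathcal S$.** Let $\xi''$ be an independent copy of $\xi'$, and let $\lambda=1/(24\kappa^5)$. Cauchy–Schwarz, followed by (3) and (2), gives

$$\begin{aligned}\mathbb E e^{-\lambda(\xi'-\xi'')^T\Sigma(\xi'-\xi'')}&\le\mathbb E e^{-2\lambda\xi'^T\Sigma\xi'}\cdot\big(\mathbb E e^{4\lambda\xi'^T\Sigma\xi''}\big)^{1/2}\\&\le\exp(-2\lambda N/\kappa+24\lambda^2\kappa^4N)\le e^{-10\omega N}.\end{aligned}$$

Let $G=\theta(G_1+\dots+G_r)$, with independent $G_a\sim\mathcal N(0,\Sigma)$. The $k$-th derivative of $\Phi$ is $i^kT_k$, where $T_k(z)=\mathbb E\,\chi(\xi')e^{i\langle z,\xi'\rangle}\xi'^{\otimes k}$. Since $r\theta^2\ge1$,

$$\mathbb E\|T_k(G)\|_F^2\le\mathbb E\,|\langle\xi',\xi''\rangle|^ke^{-\frac12(\xi'-\xi'')^T\Sigma(\xi'-\xi'')}\le(4N)^ke^{-10\omega N}.$$

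Summing the Taylor series of $\Phi$ yields

$$\mathbb E\sup_{|u|\le\omega\sqrt N}|\Phi(G+u)|\le e^{2\omega N}e^{-5\omega N}.$$

Hence $G$ is within distance $\omega\sqrt N$ of $\mathcal S$ with probability at most $e^{-2\omega N}$.

Let $g$ be a standard Gaussian vector, and put

$$F(z)=\mathbb E\min\{\operatorname{dist}(z+\sigma g,\mathcal S),\ \omega\sqrt N\}.$$

The smoothing changes the truncated distance by at most $\sigma\sqrt N$. Thus $F\le0.1\,\omega\sqrt N$ on $\mathcal S$, while $\mathbb EF(G)\ge0.8\,\omega\sqrt N$. In particular,

$$Z\in\mathcal S\ \Longrightarrow\ |F(Z)-\mathbb EF(G)|\ge\omega\sqrt N/2. \tag{7}$$

**Step 3: replace one summand.** Let $\Psi(u)=\mathbb E\Psi_0(u+\sigma g)$, where $\Psi_0$ is bounded and 1-Lipschitz. Put $\Delta=\Psi(\theta\xi)-\mathbb E\Psi(\theta G_1)$ and $L=N^{0.01}$. We claim that

$$\Pr(|\Delta|>L\theta D)\le2e^{-D}\qquad\text{for all }D\ge1. \tag{8}$$

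Since $|\Delta|\le4\theta\sqrt N$, we may assume $D\le4\sqrt N$.

The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi_0(\sigma g)\le1$. Expand the exponential in $\Psi(u)=\mathbb E\big[\Psi_0(\sigma g)e^{\langle g,u\rangle/\sigma-|u|^2/(2\sigma^2)}\big]$ in Hermite polynomials. By Parseval's identity,

$$\Psi(u)=\Psi(0)+\sum_{k\ge1}\langle B_k,u^{\otimes k}\rangle,\qquad\|B_k\|_F\le\sigma^{-k}/\sqrt{k!}.$$

The series can be integrated termwise at $u=\theta G_1$, because $\theta\sqrt\kappa/\sigma=o(1)$.

Let $\mathcal A$ be an event of probability at least $e^{-D}$. Jensen's inequality gives $\mathbb E[V\mid\mathcal A]\le D+\log\mathbb Ee^V$ for any $V$. So (2) and (3) imply

$$|\mathbb E[\xi\mid\mathcal A]|\le\sqrt{2\kappa D},\qquad\|\mathbb E[\xi\xi^T\mid\mathcal A]-\Sigma\|_F\le5\kappa D.$$

The squared norm of a $k$-th moment tensor is the $k$-th moment of the inner product of two independent copies. For $\xi$ conditioned on $\mathcal A$, this inner product has tails at most $2e^{D-u^2/(8\kappa N)}$ by (2). Its $k$-th moment is therefore at most $(C\kappa N(D+k))^{k/2}$. For $G_1$, the corresponding moment is at most $\kappa^kk^{k/2}(N+k)^{k/2}$. Both moment tensors thus have norm at most $(C\kappa^2ND)^{k/4}k^{k/2}$.

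It follows that degree $k\ge3$ contributes at most $2y^k$ to $|\mathbb E[\Delta\mid\mathcal A]|$, where

$$y=C\theta(\kappa^2ND)^{1/4}/\sigma\le CN^{-0.4+0.375+0.0075}<1/2.$$

Altogether,

$$|\mathbb E[\Delta\mid\mathcal A]|\le\frac{\theta\sqrt{2\kappa D}}\sigma+\frac{5\theta^2\kappa D}{\sigma^2}+4y^3\le L\theta D,$$

where the last term is bounded using $\theta^2N^{3/4}\le N^{-0.05}$. So neither of the events $\{\pm\Delta>L\theta D\}$ can have probability at least $e^{-D}$. This proves (8), and hence $\mathbb Ee^{|\Delta|/(2L\theta)}\le3$.

**Step 4: replace all summands.** Let

$$V_a=\mathbb E\big[F\big(\theta(\xi_1+\dots+\xi_a+G_{a+1}+\dots+G_r)\big)\ \big|\ \xi_1,\dots,\xi_a\big].$$

Then $V_0=\mathbb EF(G)$ and $V_r=F(Z)$. Given $\xi_1,\dots,\xi_{a-1}$, the difference $V_a-V_{a-1}$ has the form $\Delta$ of Step 3. Therefore $\mathbb Ee^{|V_r-V_0|/(2L\theta)}\le3^r$. By (7) and $1/\theta\ge r\theta/2$,

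$$\Pr(Z\in\mathcal S)\le3^r\exp\Big(-r\,\frac{\omega\theta\sqrt N}{8L}\Big)\le e^{-rN^{0.03}}.$$

Also $\omega N\ge rN^{0.03}$. Now (6) gives $\rho\le2e^{-N^{0.03}}\le1/N$. ∎

### 1.6 Proving Proposition 3

We return to the parameters in (4). Given a relation $E$, call $(v,\tilde v,v',\tilde v')$ a *rectangle* if all four pairs in $\{v,\tilde v\}\times\{v',\tilde v'\}$ lie in $E$. The next lemma shows that forbidding some rectangles forces a gain under conditioning.

**Lemma 2.** *Let $V,V'$ be independent finite random variables, and let $\rho=\Pr((V,V')\in E)$. Let $A$ be a function of $V$ and $A'$ a function of $V'$. Let $U_0$ be the probability of a rectangle when $\tilde V,\tilde V'$ are independent copies. Let $U_1$ be this probability when the copies are conditionally independent given $A$ and $A'$, respectively.*

*Let $\mathcal Z$ be a possibly empty set of values of $(A,\tilde A,A',\tilde A')$ on which no rectangle occurs. Suppose it is invariant under exchanging the last two entries, and has probability at least $p$ for independent copies. Then $U_1\ge U_0+p\rho^4/16$.*

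*Proof.* Let $\phi(a,a')\ge0$ be the square root of the probability of a rectangle given the values $(a,a,a',a')$. Then $U_1=\mathbb E\phi^2$. Cauchy–Schwarz gives $\phi(a,a')\ge\Pr(E\mid a,a')^2$, so $\mathbb E\phi\ge\rho^2$.

Two applications of Cauchy–Schwarz bound the probability of a rectangle given $(a,\tilde a,a',\tilde a')$ by

$$\sqrt{\phi(a,a')\phi(\tilde a,\tilde a')\phi(a,\tilde a')\phi(\tilde a,a')}\le\tfrac12\big[\phi(a,a')\phi(\tilde a,\tilde a')+\phi(a,\tilde a')\phi(\tilde a,a')\big].$$

Averaging over the complement of $\mathcal Z$ gives

$$U_1-U_0\ge\operatorname{Var}\phi+\mathbb E\big[\phi(A,A')\phi(\tilde A,\tilde A')\mathbf 1_{\mathcal Z}\big].$$

If $\operatorname{Var}\phi\ge p(\mathbb E\phi)^2/16$, we are done. Otherwise Chebyshev's inequality gives $\Pr(\phi<\mathbb E\phi/2)\le p/4$, and the second term is at least $p(\mathbb E\phi)^2/8$. ∎

We now turn to the proposition.

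**Step 1: blocks and projections.** Fix a model and a *shift* $r\in\{0,\dots,R-1\}$. For $\ell\in\mathbb Z$, put $\alpha_\ell=\kappa^{-r}n^{-2\ell}$. Define the *block* $J_\ell$ and its *head* $J^\circ_\ell$ by

$$J_\ell=\{k:\alpha_\ell/n^2<a_k\le\alpha_\ell\},\qquad J^\circ_\ell=\{k:\alpha_\ell/\kappa<a_k\le\alpha_\ell\}.$$

Write $x_{<\ell}$ for the restriction of $x$ to the earlier blocks. As $r$ and $\ell$ vary, the heads partition $\{k:a_k>0\}$ in order of magnitude. The chain rule therefore gives

$$-\log\mu(x)=\sum_rh^{(r)}(x),\qquad h^{(r)}(x)=-\sum_\ell\log\mu(x_{J^\circ_\ell}\mid x_{<\ell}). \tag{9}$$

For a fixed shift, generate $X\sim\mu$ block by block. Given $X_{<\ell}$, decompose the conditional law of the signs on $J_\ell$ by Proposition 1. Draw a component $\nu_\ell$, and then draw the signs from $\nu_\ell$.

Let $\Gamma_\ell$ be the covariance of $X_{J_\ell}/\alpha_\ell$ under $\nu_\ell$, padded with zeros to size $n\times n$. Then $\|\Gamma_\ell\|\le\kappa$. Let $\Pi_\ell$ be its spectral projection for the eigenvalues that are at least $\kappa^{-8}$. The blocks are disjoint, so $\Pi=\sum_\ell\Pi_\ell$ is a random orthogonal projection.

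**Step 2: surprisal forces rank.** We claim that

$$h^{(r)}(X)\le2\operatorname{tr}\Pi+Y,\qquad\text{where }Y\ge0\text{ and }\mathbb EY\le6n/\kappa. \tag{10}$$

Under $\nu_\ell$, build $I_\ell\subset J^\circ_\ell$ greedily. Add $k$ whenever the best affine prediction of $X(k)/\alpha_\ell$ from the coordinates already chosen has mean square error above $\kappa^{-4}$. The principal minor of $\Gamma_\ell$ on $I_\ell$ is the product of these errors, so it is at least $\kappa^{-4|I_\ell|}$.

Put $d=\operatorname{tr}\Pi_\ell$. If $|I_\ell|\ge d$, interlacing bounds the same minor by $\kappa^{d-8(|I_\ell|-d)}$. Hence $|I_\ell|\le9d/4$, and so $|I_\ell|\log2\le2d$.

Every other sign in the head can be predicted from $X_{I_\ell}$ with error probability at most $\kappa^{-2}$. Its conditional entropy is thus at most $2/\kappa$.

Let $Q=\prod_\ell2^{-|I_\ell|}/\nu_\ell(X_{I_\ell})$. Each factor has conditional mean at most $1$, so $\mathbb EQ\le1$. The density bound in Proposition 1 gives

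$$h^{(r)}(X)\le\sum_\ell|I_\ell|\log2+\log^+Q+\sum_\ell\iota_\ell-\sum_\ell\log\nu_\ell(X_{J^\circ_\ell}\mid X_{I_\ell}).$$

The last three terms are nonnegative, with means at most $1$, $3n/\kappa$ and $2n/\kappa$. This proves (10).

Define $\mathcal B(\mu)$ as the set of $x$ such that $\mathbb E[Y\mid X=x]>6Rn\kappa^{-1/2}$ for some shift. Markov's inequality gives $\mu(\mathcal B)\le\varepsilon$.

**Step 3: pairs of models.** Take two models, each with a shift, and generate $X,X'$ independently as in Step 1. Let $E$ be the event $\langle X,X'\rangle=t$. A *cell* is a nonempty set $K=J_\ell\cap J'_{\ell'}$. We use three terms.

- The cell $K$ is *active* if $\operatorname{tr}(\Gamma_\ell\Gamma'_{\ell'})\ge\kappa^{-22}|K|$.
- The cell $K$ is *heavy* if $\Pr(E\text{ holds and }K\text{ is active})>\kappa^{-2}$. This property is not random.
- A coordinate $k$ is *linked* if $|\langle\Pi e_k,\Pi'e_k\rangle|>\kappa^{-2}$.

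Every linked coordinate lies in a cell. The number of linked coordinates in $K$ is at most

$$\kappa^4\|\Pi_\ell\Pi'_{\ell'}\|_F^2\le\kappa^{20}\operatorname{tr}(\Gamma_\ell\Gamma'_{\ell'}).$$

For an inactive cell, this is at most $\kappa^{-2}|K|$. Let $\Lambda$ count the linked coordinates outside heavy cells. It follows that $\mathbb E[\Lambda\mathbf 1_E]\le2n/\kappa^2$.

Define $\mathcal G(\mu,\mu',t)$ as the set of $(x,x')$ with $\langle x,x'\rangle=t$ such that $\mathbb E[\Lambda\mid x,x']>2R^2n/\kappa$ for some pair of shifts. Its measure is at most $1/\kappa=\varepsilon^2$. This proves part 1.

**Step 4: heavy cells are small and force jumps.** Fix a cell $K$, and condition on $X_{<\ell},\nu_\ell,X'_{<\ell'},\nu'_{\ell'}$. These data determine whether $K$ is active. Let $\xi,\xi'$ be the centered versions of $X_K/\alpha_\ell$ and $X'_K/\alpha'_{\ell'}$. They are $\kappa$-regular and have norm at most $2\sqrt{|K|}$. The product of their covariances has trace $\operatorname{tr}(\Gamma_\ell\Gamma'_{\ell'})$. Moreover,

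$$\frac{\langle X,X'\rangle-t}{\alpha_\ell\alpha'_{\ell'}}=\langle\xi,\xi'\rangle+f(X)+f'(X')+e,\qquad|e|\le1/n. \tag{11}$$

Indeed, a coordinate in an earlier block of either vector contributes a function of the other vector alone. Every other coordinate outside $K$ contributes at most $n^{-2}$ in absolute value.

If $K$ is active and $|K|\ge n^{0.1}$, then Proposition 2 applies, because $\kappa^{22}\le|K|^{0.001}$. It bounds the conditional probability of $E$ by $Cn^{-1/200}\le\kappa^{-2}$. Thus

$$\text{every heavy cell has fewer than }n^{0.1}\text{ coordinates.} \tag{12}$$

Let $U(\ell,\ell')\in[0,1]$ be the probability of a rectangle for $E$, when the two copies of $X$ are conditionally independent given $X_{<\ell}$ and those of $X'$ are conditionally independent given $X'_{<\ell'}$. Lemma 2 with $p=0$ shows that further conditioning never lowers this probability. In particular, $U$ is nondecreasing in each argument. We claim that

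$$U(\ell+1,\ell'+1)\ge U(\ell,\ell')+\kappa^{-55}\qquad\text{if }K\text{ is heavy.} \tag{13}$$

First add $\nu_\ell,\nu'_{\ell'}$ to the conditioning, and suppose that $K$ is active. For independent copies, let $S=\langle\xi-\tilde\xi,\xi'-\tilde\xi'\rangle$. Then $\mathbb ES^2\ge4\kappa^{-22}|K|$, and (2) gives $\mathbb ES^4\le C\kappa^2|K|^2$. By the Paley–Zygmund inequality, $|S|>4/n$ with probability at least $c\kappa^{-46}$. On the other hand, the alternating sum of (11) over a rectangle shows that every rectangle has $|S|\le4/n$.

Apply Lemma 2 with $A=X_{J_\ell}$ and $A'=X'_{J'_{\ell'}}$. Once these blocks are known, the components carry no further information about $X$ and $X'$. So the average of $U_1$ over the conditioning is $U(\ell+1,\ell'+1)$. By Jensen's inequality, the total gain is at least

$$c\kappa^{-46}\Pr(E\text{ holds and }K\text{ is active})^4\ge c\kappa^{-54}.$$

This proves (13).

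**Step 5: triples of models.** Call a block *large* if it has more than $n^{0.6}$ coordinates, and *small* otherwise. Take three models with shifts, and a target value for each pair. Call $k$ *exceptional* if it lies in a heavy cell for all three pairs, and its three blocks are all large or all small. We claim that at most $2n^{0.9}$ coordinates are exceptional.

For two of the models, at most $n^{0.8}$ cells are intersections of large blocks. By (12), the all-large case accounts for at most $n^{0.9}$ coordinates.

In the all-small case, label $k$ by the three integers $\lfloor\kappa^{55}U\rfloor$, one for each pair, evaluated at the cell containing $k$. Suppose two such coordinates lie in different blocks in each of the three models. Then two of the models order them in the same way. By (13) and monotonicity, their labels for that pair differ.

Each label class is therefore covered by the three blocks of any one of its members. This case accounts for at most $3n^{0.6}(\kappa^{55}+1)^3\le n^{0.9}$ coordinates, which proves the claim.

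**Step 6: conclusion.** Suppose $x_1,\dots,x_q$ violate part 2. Use $\langle x_i,x_j\rangle$ as the target value for the pair $i,j$. By (9), we can choose for each $i$ a shift with $h^{(r)}(x_i)\ge\delta n/R$. Sample the components independently for each $i$, conditionally on $X_i=x_i$, and let $\Pi^{(i)}$ be the resulting projection. Since $x_i\notin\mathcal B(\mu_i)$, (10) gives

$$\mathbb E\operatorname{tr}\Pi^{(i)}\ge\frac{\delta n}{3R}.$$

Call a coordinate *bad* if it is linked outside the heavy cells for some pair, or exceptional for some triple. No pair lies in its set $\mathcal G$, and $q\le C\kappa^{0.15}$. So the expected number of bad coordinates is at most

$$2R^2q^2n/\kappa+2q^3n^{0.9}=o(\delta n).$$

Diagonal entries of a projection are at most $1$. Hence, in some outcome, a coordinate $k$ that is not bad satisfies $\sum_i\Pi^{(i)}_{kk}\ge q\delta/(4R)$.

Discard the indices with $\Pi^{(i)}_{kk}<\delta/(8R)$. Split the rest according to whether the block containing $k$ is large or small. One of the two classes, $\mathcal Q$, satisfies

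$$\sum_{i\in\mathcal Q}\Pi^{(i)}_{kk}\ge\frac{q\delta}{16R}. \tag{14}$$

For $i\in\mathcal Q$, let $v_i$ be the unit vector in the direction of $\Pi^{(i)}e_k$. Then $\langle v_i,e_k\rangle^2=\Pi^{(i)}_{kk}$. Since $k$ is not bad, any three indices in $\mathcal Q$ contain a pair for which $k$ is not linked. That pair satisfies $|\langle v_i,v_j\rangle|\le8R/(\delta\kappa^2)$.

Write the Gram matrix of the $v_i$ as $I+H$. The diagonal of $H$ is zero, so

$$\operatorname{tr}H^3\le \frac{8Rq^3}{\delta\kappa^2}\le1.$$

All eigenvalues of $H$ are at least $-1$, so the largest is at most $q^{1/3}$. Therefore

$$\sum_{i\in\mathcal Q}\Pi^{(i)}_{kk}=\sum_{i\in\mathcal Q}\langle v_i,e_k\rangle^2\le\|I+H\|\le2q^{1/3}.$$

Together with (14), this gives $q^{2/3}\le32R/\delta$, contradicting the definition of $q$. ∎
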